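\documentclass[conference]{IEEEtran}

\usepackage{tcolorbox}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\title{A Short Proof for Support Constrained\\Gabidulin Codes in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yildiz, Raviv and Hassibi determined which zeros can be prescribed in a generator matrix of a Gabidulin code in characteristic zero. Their proof enlarges the pattern of zeros to a maximal one, by a generalization of Hall's theorem, and then appeals to the GM--MDS theorem. We give a short proof that needs neither step.

One bipartite matching per row selects a set of automorphisms, and the entries of the generator matrix are the corresponding minors. The proof uses three textbook facts: Hall's marriage theorem, the linear independence of automorphisms, and the Schwartz--Zippel lemma. It holds over every infinite base field, and it also yields the known bound on the success probability of the randomized construction.
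\end{abstract}

\section{Introduction}
Gabidulin codes~\cite{delsarte,gabidulin} attain the Singleton bound in the rank metric. They were first defined over finite fields by means of the Frobenius map. Augot \textit{et al.}~\cite{augot} studied them over arbitrary cyclic Galois extensions, where a generator of the Galois group takes the place of that map.

Several problems in distributed coding ask for an optimal code whose generator matrix vanishes at prescribed positions. For a code of dimension~$k$, this is possible only if any $s\geq1$ rows share at most $k-s$ prescribed zeros. The GM--MDS theorem, conjectured in~\cite{dau14} and proved in~\cite{lovett,yh}, says that this condition suffices for Reed--Solomon codes. It also suffices for Gabidulin codes, as shown in~\cite{yhgab} for finite fields and by Yildiz, Raviv and Hassibi~\cite{yrh} in characteristic zero. The proof in~\cite{yrh} first adds zeros until every row has $k-1$ of them, using the generalized Hall theorem of~\cite[Thm.~2]{dau14}. Each row is then determined up to a scalar. The independence of the rows is deduced from the GM--MDS theorem and a Schwartz--Zippel lemma for automorphisms.

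Later work offers a way around the GM--MDS theorem. Brakensiek \textit{et al.}~\cite[Prop.~2.1]{bgm} proved by elementary means that a matrix of indeterminates can be row reduced to any admissible pattern. Guo \textit{et al.}~\cite[Prop.~5.1 and erratum]{gxyz} gave a direct proof of a version for subspaces, which Zullo~\cite{zullo} applied to rank metric codes over finite fields. Combining~\cite[Prop.~2.1]{bgm} with the lemmas of~\cite{yrh} gives the simplest route to the theorem of~\cite{yrh} that we can extract from the literature. That route still has two combinatorial stages. The generalized Hall theorem, which has its own extremal proof, enlarges the pattern, and the ordinary Hall theorem is then applied to the result.

In this paper we remove the enlargement as well. A row with $s$ prescribed zeros is built from just $s+1$ rows of the standard generator matrix, and a matching tells us which ones to take. The same matchings then show that the resulting rows are independent. This choice of rows is our contribution, and the other ideas are borrowed. Matchings were used to produce nonzero minors in~\cite{edmonds} and, for MDS codes, in~\cite{dau13}. Testing a determinant on the generic matrix that already has the required zeros follows~\cite{bgm}. The passage to coordinates over the base field is that of~\cite[Lemma~3]{yrh}, and goes back to Artin's theorem on the algebraic independence of automorphisms~\cite[Ch.~VI, \S12]{lang}. We carry out each of these steps in full.

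Section~\ref{sec:setup} describes the problem, and Section~\ref{sec:main} gives the results and the construction. Section~\ref{sec:facts} recalls two classical facts. The proof of the two theorems consists of Lemma~\ref{lem:match} and Section~\ref{sec:proofs}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. The submatrix of $\mathbf X$ on the rows $I$ and the columns $J$, both taken in increasing order, is $\mathbf X_{I,J}$. A colon stands for all rows or all columns. The unit column vectors of length $k$ are $\mathbf e_1,\dots,\mathbf e_k$. Empty products and empty determinants equal~$1$, and degree means total degree.

\section{Problem Setup}\label{sec:setup}

\subsection{Field extensions}
Throughout, $\mathsf E/\mathsf F$ is a cyclic Galois extension of degree $m$, and $\theta$ generates its Galois group. Thus $\theta^0,\dots,\theta^{m-1}$ are distinct $\mathsf F$--linear automorphisms of $\mathsf E$. We fix an $\mathsf F$--basis $b_1,\dots,b_m$ of $\mathsf E$ and integers $1\leq k\leq n\leq m$.

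\subsection{Rank metric codes}
The rank weight of a vector in $\mathsf E^n$ is the dimension of the $\mathsf F$--span of its entries. An $[n,k,d]_{\mathsf E/\mathsf F}$ code is a $k$--dimensional $\mathsf E$--subspace of $\mathsf E^n$ whose least nonzero rank weight is $d$. Rank weight never exceeds Hamming weight, so $d\leq n-k+1$ by the Singleton bound. In the case of equality we speak of a maximum rank distance (MRD) code and write $[n,k]_{\mathsf E/\mathsf F}$.

\subsection{Gabidulin codes}
For $x_1,\dots,x_n\in\mathsf E$, put
\begin{equation}\label{eq:A}
\mathbf A=\left[\theta^{i-1}(x_j)\right]_{i\in[k],\,j\in[n]}.
\end{equation}
When the $x_j$ are $\mathsf F$--linearly independent, the row space of $\mathbf A$ is called a Gabidulin code, and it is an $[n,k]_{\mathsf E/\mathsf F}$ MRD code~\cite{augot}. Its generator matrices are the products $\mathbf T\mathbf A$ with $\mathbf T\in\mathsf E^{k\times k}$ invertible.

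\subsection{Problem definition}
Given $\mathcal Z_1,\dots,\mathcal Z_k\subseteq[n]$, we seek a Gabidulin code with a generator matrix $\mathbf G$ such that
\begin{equation}\label{eq:zeros}
\mathbf G_{ij}=0\qquad\text{for all } i\in[k],\ j\in\mathcal Z_i.
\end{equation}
Suppose that a generator matrix of an $[n,k,d]_{\mathsf E/\mathsf F}$ code satisfies~\eqref{eq:zeros}. The rows in a nonempty set $\Omega$ span a code of dimension $|\Omega|$ that vanishes on $\bigcap_{i\in\Omega}\mathcal Z_i$. Deleting these coordinates and applying the Singleton bound gives $d\leq n-\ell+1$, where
\begin{equation}\label{eq:ell}\textstyle
\ell=\max\limits_{\varnothing\neq\Omega\subseteq[k]}\left(\left|\bigcap_{i\in\Omega}\mathcal Z_i\right|+|\Omega|\right)\geq k.
\end{equation}
Hence the code can be MRD only if
\begin{equation}\label{eq:cond}\textstyle
\left|\bigcap_{i\in\Omega}\mathcal Z_i\right|\leq k-|\Omega|\qquad\text{for all }\varnothing\neq\Omega\subseteq[k].
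\end{equation}

\section{Main Results}\label{sec:main}
The main theorem says that~\eqref{eq:cond} is the only obstruction. In characteristic zero it is~\cite[Thm.~1]{yrh}.

\begin{theorem}\label{thm:main}
Suppose that $\mathsf F$ is infinite, as is the case in characteristic zero. If $\mathcal Z_1,\dots,\mathcal Z_k$ satisfy~\eqref{eq:cond}, then some $[n,k]_{\mathsf E/\mathsf F}$ Gabidulin code has a generator matrix satisfying~\eqref{eq:zeros}.
\end{theorem}

As in~\cite[Cor.~1]{yrh}, the best distance for other patterns follows by padding.

\begin{corollary}
Suppose that $\mathsf F$ is infinite and that $\ell\leq n$ in~\eqref{eq:ell}. Then some $[n,\ell]_{\mathsf E/\mathsf F}$ Gabidulin code contains an $[n,k,n-\ell+1]_{\mathsf E/\mathsf F}$ code with a generator matrix satisfying~\eqref{eq:zeros}.
\end{corollary}
\begin{proof}
After $\ell-k$ empty sets are appended, \eqref{eq:cond} holds with $\ell$ in place of $k$. Apply Theorem~\ref{thm:main} and keep the first $k$ rows. They span a subcode of distance at least $n-\ell+1$, which meets the upper bound of Section~\ref{sec:setup}.
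\end{proof}

\subsection{Code Construction}
A \emph{matching for row $i$} is an injective map $\mu_i:\mathcal Z_i\to[k]$ such that
\begin{equation}\label{eq:match}
j\notin\mathcal Z_{\mu_i(j)}\qquad\text{for all } j\in\mathcal Z_i.
\end{equation}
In words, each column in which row $i$ must vanish is assigned its own row that need not vanish there. The construction uses the assigned rows to clear the prescribed entries of row $i$.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners,boxrule=0.45pt]
\textbf{Inputs:} Sets $\mathcal Z_1,\dots,\mathcal Z_k$ satisfying~\eqref{eq:cond}, and a finite set $\varnothing\neq S\subseteq\mathsf F$.

\textbf{Steps:}
\begin{itemize}
\item For each row $i$, find a matching $\mu_i$ and put $R_i=\{i\}\cup\mu_i(\mathcal Z_i)$.
\item Draw $\mathbf\Gamma$ uniformly from $S^{m\times n}$.
\item Form $\mathbf A$ as in~\eqref{eq:A} from $x_j=\sum_{t=1}^m b_t\mathbf\Gamma_{tj}$.
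\end{itemize}

\textbf{Output:} The $k\times n$ matrix $\mathbf G$ with entries
\begin{equation}\label{eq:G}
\mathbf G_{ij}=\det\begin{bmatrix}\mathbf A_{R_i,j}&\mathbf A_{R_i,\mathcal Z_i}\end{bmatrix}.
\end{equation}
\end{tcolorbox}

By~\eqref{eq:match} we have $i\notin\mu_i(\mathcal Z_i)$, so $|R_i|=|\mathcal Z_i|+1$ and the matrix in~\eqref{eq:G} is square. The matchings come from Hall's marriage theorem~\cite{hall}: a finite bipartite graph has a matching that covers one side if every subset $J$ of that side has at least $|J|$ neighbors.

\begin{lemma}\label{lem:match}
If~\eqref{eq:cond} holds, then every row has a matching.
\end{lemma}
\begin{proof}
Fix $i$, and join $j\in\mathcal Z_i$ to $r\in[k]$ when $j\notin\mathcal Z_r$. The non-neighbors of a set $J\subseteq\mathcal Z_i$ form the set $\Omega=\{r:J\subseteq\mathcal Z_r\}$, which contains $i$. By~\eqref{eq:cond}, $|J|\leq k-|\Omega|$, and this is the number of neighbors of $J$.
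\end{proof}

\begin{theorem}\label{thm:random}
Assume~\eqref{eq:cond}, and let $z=\sum_{i}|\mathcal Z_i|\leq k(k-1)$. The output $\mathbf G$ always satisfies~\eqref{eq:zeros}. With probability at least $1-\frac{n+z}{|S|}$, it is a generator matrix of an $[n,k]_{\mathsf E/\mathsf F}$ Gabidulin code.
\end{theorem}

If every $\mathcal Z_i$ has $k-1$ elements, as it does after the enlargement in~\cite{yrh}, then $R_i=[k]$ and $\mathbf G$ is the matrix constructed there. So Theorem~\ref{thm:random} contains~\cite[Thm.~2]{yrh}, whose bound is $1-\frac{n+k(k-1)}{|S|}$.

To see why the choice of rows matters, take $k=3$, $\mathcal Z_1=\mathcal Z_2=\{1\}$ and $\mathcal Z_3=\varnothing$. The choice $R_1=R_2=\{1,2\}$ would make two rows of $\mathbf G$ equal. The matchings instead force $R_1=\{1,3\}$, $R_2=\{2,3\}$ and $R_3=\{3\}$, which gives
\[
\mathbf G=\begin{bmatrix}\theta^2(x_1)&0&-x_1\\0&\theta^2(x_1)&-\theta(x_1)\\0&0&1\end{bmatrix}\mathbf A .
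\]

\section{Two Classical Facts}\label{sec:facts}

\subsection{Linear independence of automorphisms}
Dedekind's lemma~\cite[Ch.~VI, Thm.~4.1]{lang} states that distinct automorphisms of a field $\mathsf E$ are $\mathsf E$--linearly independent as functions on $\mathsf E$.

\subsection{The Schwartz--Zippel lemma}
Let $g$ be a nonzero polynomial over $\mathsf E$, and draw its arguments independently and uniformly from a finite nonempty set $S\subseteq\mathsf E$. Then the value of $g$ is zero with probability at most $(\deg g)/|S|$~\cite{schwartz,zippel}.

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:random}}\label{sec:proofs}
Theorem~\ref{thm:main} follows from Theorem~\ref{thm:random} by taking $|S|>n+z$, so we prove the latter.

If $j\in\mathcal Z_i$, the determinant~\eqref{eq:G} has a repeated column. This gives~\eqref{eq:zeros}. For any $k\times n$ matrix $\mathbf X$, define the $k\times k$ matrix $\mathbf T(\mathbf X)$ by
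\begin{equation}\label{eq:T}
\mathbf T(\mathbf X)_{ir}=\det\left(\begin{bmatrix}\mathbf e_r&\mathbf X_{:,\mathcal Z_i}\end{bmatrix}_{R_i,:}\right).
\end{equation}
Linearity of~\eqref{eq:G} in its first column gives $\mathbf G=\mathbf T(\mathbf A)\mathbf A$. It remains to bound the probability that $\mathbf T(\mathbf A)$ is singular or that the $x_j$ are $\mathsf F$--linearly dependent.

\smallskip
\emph{Step 1: For a matrix $\mathbf X$ of distinct indeterminates, $\det\mathbf T(\mathbf X)\neq0$.}
Substitute $0$ for every $\mathbf X_{ij}$ with $j\in\mathcal Z_i$, and call the result $\mathbf X^\circ$. For $r\neq i$, row $i$ of $\begin{bmatrix}\mathbf e_r&\mathbf X^\circ_{:,\mathcal Z_i}\end{bmatrix}$ is zero. Since $i\in R_i$, it follows that $\mathbf T(\mathbf X^\circ)$ is diagonal. Its diagonal entries are
\[
\mathbf T(\mathbf X^\circ)_{ii}=\pm\det\mathbf X^\circ_{\mu_i(\mathcal Z_i),\mathcal Z_i}.
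\]
By~\eqref{eq:match}, the monomial $\prod_{j\in\mathcal Z_i}\mathbf X_{\mu_i(j),j}$ survives the substitution, so it occurs in this minor with coefficient $\pm1$. Thus $\det\mathbf T(\mathbf X^\circ)\neq0$, and therefore $\det\mathbf T(\mathbf X)\neq0$.

\smallskip
\emph{Step 2: Passing to coordinates.}
Since $\theta$ is $\mathsf F$--linear, we have $\mathbf A=\mathbf B\mathbf\Gamma$ with $\mathbf B=[\theta^{i-1}(b_t)]_{i\in[k],t\in[m]}$. A linear relation among the rows of $\mathbf B$ is a combination of $\theta^0,\dots,\theta^{k-1}$ that vanishes on a basis, hence on all of $\mathsf E$. By Dedekind's lemma it is trivial, so $\mathbf B$ has a right inverse $\mathbf C$ over $\mathsf E$.

For an $m\times n$ matrix $\mathbf Y$ of indeterminates, let
\[
g(\mathbf Y)=\det\mathbf T(\mathbf B\mathbf Y)\cdot\det\mathbf Y_{[n],:}.
\]
The substitution $\mathbf Y=\mathbf C\mathbf X$ turns the first factor into $\det\mathbf T(\mathbf X)$. So both factors, and hence $g$, are nonzero polynomials over $\mathsf E$. The entries in row $i$ of~\eqref{eq:T} have degree at most $|\mathcal Z_i|$, so $\deg g\leq z+n$. By the Schwartz--Zippel lemma, $g(\mathbf\Gamma)\neq0$ with probability at least $1-\frac{n+z}{|S|}$. In that event $\mathbf T(\mathbf A)$ is invertible, and the columns of $\mathbf\Gamma$, which are the coordinate vectors of the $x_j$, are linearly independent. Hence $\mathbf G$ is a generator matrix of a Gabidulin code.\hfill\qed

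\begin{remark}
Even Hall's theorem can be replaced by a few lines, using an argument of Edmonds~\cite{edmonds}. Step~1 only needs $R_i\setminus\{i\}$ to be the row set of a nonzero maximal minor of $\mathbf X^\circ_{:,\mathcal Z_i}$. So it suffices to show that the columns of this matrix are independent over $\mathsf E(\mathbf X)$. If they are not, take a minimal dependent set $J\subseteq\mathcal Z_i$, and a set $R$ of $|J|-1$ rows that span the row space of $\mathbf X^\circ_{:,J}$. The kernel of $\mathbf X^\circ_{:,J}$ then contains a vector $\mathbf c$ that has no zero entry and involves only the indeterminates of the rows in $R$. For $r\notin R$, the identity $\mathbf X^\circ_{r,J}\,\mathbf c=0$ forces $\mathbf X^\circ_{r,J}=0$. Thus $k-|J|+1$ of the sets $\mathcal Z_r$ contain $J$, contrary to~\eqref{eq:cond}.
\end{remark}

\end{document}
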